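\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\FFk}{\mathit{FFk}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\title{First-Fit for $k$-times bin packing has asymptotic ratio $4/3+\Theta(1/k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In $k$-times bin packing, every item must be placed in $k$ different bins, and the number of bins is to be minimized. The algorithm $\FFk$ runs First-Fit on $k$ consecutive copies of the item list. Baghel, Ravsky and Segal-Halevi bounded its number of bins by $(\frac32+\frac1{5k})\OPT+3k$, and conjectured that its absolute approximation ratio for $k>1$ is $11/8$.

We prove that $\FFk$ uses at most $(\frac43+\frac1k)\OPT+2k$ bins, and that its asymptotic ratio is at least $\frac43+\frac2{9k}$ for every $k$. Hence the asymptotic ratio converges to exactly $4/3$, at rate $\Theta(1/k)$. Our upper bound improves the earlier one for $k\ge5$, and variants of it give improvements for $k=2,3,4$. Our lower bound disproves the conjecture for $2\le k\le5$.
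\end{abstract}

\section{Introduction}
When a power station cannot serve all its households at once, the households have to take turns. A schedule consists of groups of households, each with total demand at most the supply $S$. If there are $q$ groups, and every household belongs to $k$ of them, then rotating through the groups gives everyone electricity for a fraction $k/q$ of the time. For a given $k$, we therefore want as few groups as possible.

\subsection{The $k$-times bin-packing problem}
Baghel, Ravsky and Segal-Halevi \cite{BRS} formalized this task as \emph{$k$-times bin packing} ($k$BP). We are given a list $D$ of items and a bin capacity $S$, and must put each item into $k$ different bins. We write $D_k$ for $k$ consecutive copies of $D$, and $\OPT(D_k)$ for the smallest possible number of bins.

Their algorithm $\FFk$ scans $D_k$ and puts each item into the first bin that has room for it and does not yet hold a copy of it. If there is no such bin, it opens a new one. Let $\FFk(D_k)$ be the number of bins opened, and let
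\[
R_k:=\lim_{M\to\infty}\ \sup\left\{\frac{\FFk(D_k)}{\OPT(D_k)}:\ \OPT(D_k)\ge M\right\}
\]
be the asymptotic approximation ratio. The guarantee given in \cite{BRS} is
\begin{equation}\label{eq:old}
\FFk(D_k)\le\left(\frac32+\frac1{5k}\right)\OPT(D_k)+3k .
\end{equation}
The worst example given there has ratio $11/8$ for $k=2$, and its ratio tends to $1$ as $k$ grows. The authors conjecture that the absolute ratio for $k>1$ is $11/8$, and ask how to close the gap between this value and \eqref{eq:old}.

\subsection{The approximation ratio of First-Fit for $k$BP}
Our main result is that, for every $k\ge1$,
\[
\frac43+\frac2{9k}\ \le\ R_k\ \le\ \frac43+\frac1k .
\]
This determines both the limit of $R_k$ and the order of convergence.

\paragraph{1. Upper bounds \textbf{(Section \ref{sec:upper})}.}
We prove that $\FFk(D_k)\le(\frac43+\frac1k)\OPT(D_k)+2k$. With the same additive term, we also obtain the factors $11/7$ for $k=2$, $14/9$ for $k=3$, and $3/2$ for $k\ge4$. Together, these bounds improve both the factor and the additive term of \eqref{eq:old} for every $k\ge2$.

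\paragraph{2. Lower bound \textbf{(Section \ref{sec:lower})}.}
We construct one family of lists whose ratio tends to $\frac43+\frac2{9k}$ for every $k$. This exceeds $11/8$ when $k\le5$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\caption{Bounds on $R_k$. Upper bounds are rounded up and lower bounds down.}\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccccc}
\toprule
$k$ & 2 & 3 & 4 & 5 & 10 & 100 & $\to\infty$\\
\midrule
Upper bound \eqref{eq:old} & 1.600 & 1.567 & 1.550 & 1.540 & 1.520 & 1.502 & $3/2$\\
New upper bound & 1.572 & 1.556 & 1.500 & 1.500 & 1.434 & 1.344 & $4/3$\\
New lower bound & 1.444 & 1.407 & 1.388 & 1.377 & 1.355 & 1.335 & $4/3$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:conclusion} lists open questions. The bounds for small $k$ are proved in Appendix~\ref{app}.

\section{Related Literature}
\paragraph{First-Fit.}
For $k=1$, Johnson, Demers, Ullman, Garey and Graham \cite{JDUGG} showed that the asymptotic ratio is $17/10$. D\'osa and Sgall \cite{DS} proved the bound $\lfloor1.7\,\OPT\rfloor$. Our upper bounds use the weight-function method of these papers. Our lower bound uses an idea from the examples in \cite{JDUGG}: sizes are perturbed along a chain, so that shifting the grouping by one position gives a much better packing.

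\paragraph{First-Fit for $k$BP.}
The closest work is \cite{BRS}. Its 2026 extension \cite{BRS26} states the same bound \eqref{eq:old}, and we know of no better one. We take three ideas from \cite{BRS}: grouping bins by the copy of $D$ that opened them, setting aside a few poorly filled bins in each group, and letting different copies of an item have different weights. The new element is that a bin may be paid for by later copies of $D$, up to a horizon over which we then average.

\paragraph{First-Fit Decreasing.}
Running $\FFk$ on a list sorted in non-increasing order gives the algorithm $\mathit{FFDk}$. The bound $\frac{11}9\OPT(D_k)+\frac69$ is conjectured for it in \cite{BRS}. Baghel \cite{Baghel} proves an upper bound in special cases, which depend on the size of the first item in the last bin. Our upper bounds hold for every order of $D$, so they apply to $\mathit{FFDk}$. Our lower bound does not.

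\paragraph{Efficient approximation schemes.}
The classical approximation schemes for bin packing also extend to $k$BP \cite{BRS}. They achieve better asymptotic ratios than $\FFk$, but require solving configuration programs. The electricity experiments in \cite{BRS} use $\FFk$ and $\mathit{FFDk}$.

\section{Definitions and Notation}
\subsection{Items and configurations}
Except in Section~\ref{sec:lower}, we scale the capacity to $S=1$. The same letter denotes an item and its size, although distinct items may have equal sizes. An item $x$ is \emph{small} if $x\le\frac14$, \emph{medium} if $\frac14<x\le\frac12$, and \emph{large} if $x>\frac12$.

A \emph{configuration} is a set of distinct items of total size at most $1$. It has at most three medium items. If it has a large item, then it has at most one medium item.

The \emph{egalitarian connection time} $r^*$ is the largest $r$ for which some random configuration contains each item with probability at least $r$. A uniformly random bin of an optimal packing shows that
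\begin{equation}\label{eq:rstar}
k/r^*\le\OPT(D_k).
\end{equation}

\subsection{The $\FFk$ packing}
\emph{Pass $j$} is the processing of the $j$th copy of $D$. The copy of item $x$ in this pass is $x^j$, and $A_j$ is the set of bins opened in this pass. Bins are ordered by opening time. If $x^j$ is placed in a bin of $A_i$, its \emph{lag} is $j-i\ge0$. The \emph{core} of a bin consists of its copies of lag $0$. We repeatedly use the defining rule of the algorithm:
\begin{itemize}
\item[(F)] When a copy of $x$ is placed in a bin after $B$, either the free space in $B$ is less than $x$, or $B$ already holds a copy of $x$.
\end{itemize}

A bin is of \emph{type 1} if its core has size at most $\frac12$. It is of \emph{type 2} if its core has at least two items and size in $(\frac12,\frac23]$. The following observation is standard (see \cite{BRS}).

\begin{lemma}\label{lem:types}
Each $A_j$ contains at most one bin of each type.
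\end{lemma}
\begin{proof}
Let $B\in A_j$ have a core of size $v$. During pass $j$, the bin $B$ holds only copies from that pass. By (F), every core item of a later bin of $A_j$ is therefore larger than $1-v$. If $v\le\frac12$, no such bin is of type 1. If $v\le\frac23$, no such bin is of type 2. \qed
\end{proof}

A \emph{pair bin} is a bin whose core consists of two medium items of total size greater than $\frac23$. Its \emph{delay} is the lag of the third copy placed in it, or $\infty$ if there is none. For $i\ge1$, let $N_i$ be the number of pair bins of delay $i$.

\section{Upper Bound for $\FFk$}\label{sec:upper}
\begin{theorem}\label{thm:upper}
For every list $D$ and every $k\ge1$,
\[
\FFk(D_k)\le\left(\frac43+\frac1k\right)\frac{k}{r^*}+2k\le\left(\frac43+\frac1k\right)\OPT(D_k)+2k .
\]
\end{theorem}

The proof has four steps.
\begin{itemize}
\item For each integer $\ell\ge1$, called the \emph{horizon}, we assign weights to all copies.
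\item We show that each bin of $\FFk$ has weight at least $1$, up to a total error of $2k$ and a correction for pair bins. Those of delay $\ell+1$ may lack $\frac19$, while those of delay at most $\ell$ have $\frac19$ to spare.
\item We show that all copies of the items of a configuration together weigh at most $\frac{4k}3+\frac{\ell+1}3$.
\item We average over $\ell$ with coefficients $2^{-\ell}$, so that the gains cancel the losses.
\end{itemize}

\subsection{The weighting scheme}
\paragraph{\textbf{Rewards.}}
For a medium item $x$ and a threshold $T\in(\frac14,\frac13)$, define
\[
\rho(x):=\min\left\{2\left(x-\tfrac14\right),\tfrac13\right\},\qquad
\varphi_T(x):=\min\left\{\frac{\max\{x-T,0\}}{3(1-3T)},\frac13\right\}.
\]
Let $\varphi_{1/3}(x)$ be $\frac13$ if $x>\frac13$ and $0$ otherwise. Also put
\begin{equation}\label{eq:delta}
\Delta(x):=\tfrac13+\rho(x)-\tfrac43x
=\min\left\{\tfrac23\left(x-\tfrac14\right),\tfrac43\left(\tfrac12-x\right)\right\}\in\left[0,\tfrac19\right].
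\end{equation}

\begin{lemma}\label{lem:rewards}
Let $T\in(\frac14,\frac13]$.
\begin{enumerate}
\item[(a)] If $x,y$ are medium and $x+y>\frac23$, then $\rho(x)+\rho(y)\ge\frac13$ and $\varphi_T(x)+\varphi_T(y)\ge\frac29$. If $x+y>1-T$, then $\varphi_T(x)+\varphi_T(y)\ge\frac13$.
\item[(b)] The sum of $\frac13+\varphi_T(x)$ over the medium items $x\ge T$ of a configuration is at most $\frac43$.
\item[(c)] The sum of $\Delta(x)$ over the medium items of a configuration is at most $\frac29$. If there are three medium items, it is at most $\frac16$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\rho(x)+\rho(y)\ge\min\{2(x+y-\frac12),\frac13\}=\frac13$. For $T<\frac13$,
\[
\varphi_T(x)+\varphi_T(y)\ge\min\left\{\frac{x+y-2T}{3(1-3T)},\frac13\right\}.
\]
The first term in the minimum equals $\frac29$ at $x+y=\frac23$, and $\frac13$ at $x+y=1-T$. For $T=\frac13$, one of $x,y$ exceeds $\frac13$ and has reward $\frac13$.

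(b) Each term is at most $\frac23$, so we may assume there are three terms. If $T<\frac13$, their sum is at most $1+\frac{1-3T}{3(1-3T)}=\frac43$. If $T=\frac13$, all three items have size $\frac13$ and the sum is $1$.

(c) By \eqref{eq:delta}, two items contribute at most $\frac29$, and three contribute at most $\frac23(1-\frac34)=\frac16$. \qed
\end{proof}

\paragraph{\textbf{Early and late bins.}}
Fix a horizon $\ell\ge1$. A copy is \emph{fresh} if its lag is at most $\ell$. Let $B^*$ be the last bin holding a fresh small copy, and define $u$ by $B^*\in A_u$. The bins up to and including $B^*$ are \emph{early}, and the others are \emph{late}. If there is no fresh small copy, all bins are late and we put $u=1$. In either case, the bins of $A_j$ are early for $j<u$ and late for $j>u$, and no late bin holds a fresh small copy.

\paragraph{\textbf{The reward function of a pass.}}
Call pass $j$ \emph{adaptive} if $u<j<k-\ell$. For such a pass, put
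\[
T_j:=\min\left(\left\{\tfrac13\right\}\cup\left\{x:\ x^{j+\ell+1}\text{ is fresh}\right\}\right).
\]
A fresh copy from pass $j+\ell+1$ lies in some $A_i$ with $i>j$, hence in a late bin. Thus $T_j>\frac14$. Define $r_j:=\varphi_{T_j}$ for adaptive passes, and $r_j:=\rho$ for all other passes.

\paragraph{\textbf{Weights.}}
The weight $w(x^j)$ is defined as follows.
\begin{itemize}
\item If $x^j$ is in an early bin and $j\le u+\ell$, its weight is $\frac43x$ if it is in the core, and $\min\{\frac43x,\frac13\}$ otherwise.
\item If $x^j$ is a fresh medium copy in a late bin, its weight is $\frac13+r_j(x)$ if it is in the core, and $\frac13$ otherwise.
\item If $x^j$ is a large copy in the core of a late bin, its weight is $\frac23$ if the bin holds another fresh copy. Otherwise its weight is $1$, and we call it \emph{lonely}.
\item All other copies have weight $0$.
\end{itemize}
The weight of a bin is the sum of the weights of its copies. For a set $C$ of items, let $W(C):=\sum_{x\in C}\sum_{j=1}^k w(x^j)$. In particular, $W(D)$ is the total weight of all bins.

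\subsection{The weight of the $\FFk$ bins}
\begin{lemma}\label{lem:bins}
$W(D)\ge \FFk(D_k)-2k+\frac19\left(N_1+\dots+N_\ell-N_{\ell+1}\right)$.
\end{lemma}
\begin{proof}
Give each bin a \emph{target}: $\frac{10}9$ for a pair bin of delay at most $\ell$, $\frac89$ for a pair bin of delay $\ell+1$, and $1$ for any other bin. It suffices to show that the total shortfall from the targets is at most $2k$.

\paragraph{Late bins.}
Their cores contain no small item. A late bin of type 1 has a medium core item, so it falls short by at most $\frac23$. A late bin of type 2 has two medium core items, so it falls short by at most $\frac13$.

Any other late bin has a large core item, has three medium core items, or is a pair bin. A large core copy is either lonely or shares its bin with a fresh medium copy, so its bin has weight at least $1$. Three medium core items also weigh at least $1$.

It remains to consider a late pair bin $B\in A_j$ with core $\{x^j,y^j\}$. By Lemma~\ref{lem:rewards}(a), the core weighs at least $\frac89$. This meets the target if the delay is $\ell+1$. If the delay is at most $\ell$, the third copy is fresh and medium, and the weight is at least $\frac89+\frac13>\frac{10}9$.

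Suppose the delay exceeds $\ell+1$. If $j$ is not adaptive, or if $T_j=\frac13$, the core weighs at least $1$ by Lemma~\ref{lem:rewards}(a). Otherwise fix an item $t_j$ of size $T_j$ whose copy from pass $j+\ell+1$ is fresh. That copy is placed after $B$, at a time when $B$ holds only its core. By (F), either $x+y>1-T_j$, so that the core weighs at least $1$, or $t_j$ is one of the two core items. The latter happens for at most one bin of $A_j$, and that bin falls short by at most $\frac19$.

\paragraph{Early bins of target at most $1$.}
Let $z$ be a small item with a fresh copy in $B^*$. This copy is placed no later than pass $u+\ell$. Let $B$ be an early bin with no copy of $z$. By (F), its copies from passes $1,\dots,u+\ell$ have total size greater than $\frac34$. If each of them weighs $\frac43$ times its size, then $B$ weighs at least $1$. Otherwise $B$ holds a copy of weight $\frac13$ outside its core. Since the core weighs more than $\frac23$ unless $B$ is of type 1, the bin $B$ falls short only if it is of type 1, and then by at most $\frac23$.

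An early bin of target at most $1$ that holds a copy of $z$ falls short by at most $\frac13$ if it is not of type 1, and by at most $\frac13+\frac23$ if it is.

\paragraph{Early bins of target $\frac{10}9$.}
The core of such a bin $B$ weighs more than $\frac89$. Its third copy is fresh, so it is placed no later than pass $u+\ell$. If this copy has size at least $\frac16$, it weighs at least $\frac29$, and the target is met.

Otherwise, consider the last bin that holds a fresh copy of size less than $\frac16$. Fix such a copy in it, say of item $z'$. That bin is early, so the copy is placed no later than pass $u+\ell$. If $B$ holds no copy of $z'$, then $B$ precedes that bin. By (F), the copies in $B$ from passes $1,\dots,u+\ell$ then have total size greater than $\frac56$. As above, $B$ weighs at least $\min\{\frac43\cdot\frac56,\ \frac89+\frac13\}=\frac{10}9$. If $B$ holds a copy of $z'$, it falls short by at most $\frac29$.

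\medskip
There are at most $k$ bins of each type (Lemma~\ref{lem:types}), at most $k$ adaptive passes, and $k$ copies of each of $z$ and $z'$. The total shortfall is therefore at most $(\frac23+\frac13+\frac19+\frac13+\frac29)k<2k$. \qed
\end{proof}

\subsection{The weight of a configuration}
\begin{lemma}\label{lem:lonely}
If $L^j$ is lonely, $j<k$, and $a$ is a medium item with $L+a\le1$, then $a^{j+1}$ is not in a core. In particular, $w(a^{j+1})\le\frac13$.
\end{lemma}
\begin{proof}
Since $\ell\ge1$, the bin of $L^j$ holds nothing else throughout pass $j+1$. It has room for $a$, so $a^{j+1}$ goes to an earlier bin. That bin was opened in pass $j$ or before. \qed
\end{proof}

\begin{lemma}\label{lem:config}
Every configuration $C$ satisfies $W(C)\le\frac{4k}3+\frac{\ell+1}3$.
\end{lemma}
\begin{proof}
For $j<u$, every copy $x^j$ is in an early bin and weighs at most $\frac43x$. So each such pass contributes at most $\frac43$ to $W(C)$, and it remains to consider passes $u,\dots,k$.

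Let $\sigma$ be the total size of the small items of $C$. They contribute at most $\frac43\sigma$ in each pass, and nothing after pass $u+\ell$. For a medium item $x$ and $j\ge u$, put $\beta_j(x):=0$ if $j>u+\ell+1$ and $x^j$ is not fresh, and $\beta_j(x):=\frac13$ otherwise. Then
\begin{equation}\label{eq:medium}
w(x^j)\le\beta_j(x)+r_j(x)\le\tfrac23 .
\end{equation}
This is immediate unless $x^j$ is in the core of an early bin. In that case $j=u$ and $r_j=\rho$, and it follows from $\Delta(x)\ge0$.

\paragraph{Case 1: $C$ has no large item.}
Let $C'$ be the set of its medium items. We sum \eqref{eq:medium} over $x\in C'$ and $j=u,\dots,k$, pairing the reward of each adaptive pass $j$ with the $\beta$-term of pass $j+\ell+1$. If $x<T_j$, then $\beta_{j+\ell+1}(x)=r_j(x)=0$ by the definition of $T_j$. Hence Lemma~\ref{lem:rewards}(b) gives
\[
\sum_{x\in C'}\bigl(\beta_{j+\ell+1}(x)+r_j(x)\bigr)\le\tfrac43 .
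\]
Among passes $u,\dots,k$, exactly $t:=\min\{k-u+1,\ell+2\}$ are not adaptive, and their reward function is $\rho$. The unpaired $\beta$-terms belong to the $t$ passes $u,\dots,u+t-1$. Small items contribute nothing after these passes. By Lemma~\ref{lem:rewards}(c), the unpaired terms and the small items together contribute at most
\[
t\left(\tfrac43\sigma+\sum_{x\in C'}\left(\tfrac13+\rho(x)\right)\right)
\le t\left(\tfrac43+\sum_{x\in C'}\Delta(x)\right)\le t\left(\tfrac43+\tfrac29\right).
\]
Thus $W(C)\le\frac{4k}3+\frac29(\ell+2)\le\frac{4k}3+\frac{\ell+1}3$, because $\ell\ge1$.

\paragraph{Case 2: $C$ has a large item $L$ and no medium item.}
Every copy of $L$ weighs at most $\max\{1,\frac43L\}$. This is at most $\frac43$, and also at most $\frac43L+\frac13$. So each of the passes $u,\dots,u+\ell$ contributes at most $\frac43+\frac13$, and each later pass contributes at most $\frac43$.

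\paragraph{Case 3: $C$ has a large item $L$ and a medium item $a$.}
Put $e:=\frac43(\frac12-a)$. Since $L>\frac12$, we have $\frac43\sigma\le e$. By \eqref{eq:delta}, we have $\Delta(a)+e\le\frac13$.

Split the copies from passes $u,\dots,k$ into $k-u+1$ groups. For $u\le j<k$, the group $G_j$ consists of $L^j$ and the copies of $C\setminus\{L\}$ from pass $j+1$. The group $G_k$ consists of $L^k$ and the copies of $C\setminus\{L\}$ from pass $u$. Since $r_u=\rho$,
\[
w(G_k)\le\left(\tfrac43L+\tfrac13\right)+\left(\tfrac43a+\Delta(a)\right)+\tfrac43\sigma\le\tfrac43+\tfrac13+\Delta(a).
\]
For $u\le j<k$ there are three possibilities.
\begin{itemize}
\item $L^j$ is in the core of an early bin. Then $j=u$, and $w(G_j)\le\frac43(L+\sigma)+\frac23\le\frac43+e$.
\item $L^j$ is lonely. Then $w(L^j)+w(a^{j+1})\le1+\frac13$ by Lemma~\ref{lem:lonely}.
\item Neither holds. Then $w(L^j)\le\frac23$, so $w(L^j)+w(a^{j+1})\le\frac43$.
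\end{itemize}
In the last two situations, the small copies in $G_j$ add at most $e$, and they add nothing if $j\ge u+\ell$. Hence, for $j<k$, we have $w(G_j)\le\frac43+e$ if $j<u+\ell$, and $w(G_j)\le\frac43$ otherwise. Therefore
\[
W(C)\le\tfrac{4k}3+\tfrac13+\Delta(a)+\ell e\le\tfrac{4k}3+\tfrac{\ell+1}3 ,
\]
as required. \qed
\end{proof}

\subsection{Averaging over the horizon}
\begin{proof}[of Theorem~\ref{thm:upper}]
Take a random configuration $C$ that contains each item with probability at least $r^*$. The weights are non-negative, so $r^*W(D)\le\mathbb{E}\,W(C)$. Lemmas~\ref{lem:bins} and~\ref{lem:config} now give, for every $\ell\ge1$,
\[
\FFk(D_k)-2k+\frac19\left(\sum_{i=1}^{\ell}N_i-N_{\ell+1}\right)\le\left(\frac{4k}3+\frac{\ell+1}3\right)\frac1{r^*}.
\]
The numbers $N_i$ do not depend on $\ell$, and they vanish for $i\ge k$. Multiply the inequality by $2^{-\ell}$ and sum over all $\ell\ge1$. The coefficient of $N_1$ is positive. For $i\ge2$, the coefficient of $N_i$ is
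\[
\frac19\left(\sum_{\ell\ge i}2^{-\ell}-2^{-(i-1)}\right)=0 .
\]
Since $\sum_{\ell\ge1}2^{-\ell}=1$ and $\sum_{\ell\ge1}2^{-\ell}(\ell+1)=3$, we obtain $\FFk(D_k)-2k\le(\frac{4k}3+1)/r^*$. The second inequality of the theorem follows from \eqref{eq:rstar}. \qed
\end{proof}

In terms of electricity, Theorem~\ref{thm:upper} says that $\FFk$ connects each household for at least a fraction $r^*/(\frac43+\frac1k+2r^*)$ of the time. This is close to $\frac34$ of the egalitarian optimum when $k$ is large and $r^*$ is small.

For small $k$ it is better to use a single horizon. This gives the following bounds, proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:small}
For every list $D$ and every $k\ge2$, we have $\FFk(D_k)\le c_k\OPT(D_k)+2k$, where $c_2=\frac{11}7$, $c_3=\frac{14}9$, and $c_k=\frac32$ for $k\ge4$.
\end{theorem}

\section{Lower Bound for $\FFk$}\label{sec:lower}
\begin{theorem}\label{thm:lower}
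For every integer $m\ge1$ there are a capacity $S$ and a list $D$ such that, for all $k\ge1$,
\[
\FFk(D_k)=12mk+2m\qquad\text{and}\qquad 6mk\le\OPT(D_k)\le(9m+1)k .
\]
Consequently, $R_k\ge\frac43+\frac2{9k}$.
\end{theorem}
\begin{proof}
Let $n=6m$, $d=2n$, $Q=5n^2$ and $S=4Q$. We use the sizes
\begin{align*}
s&=Q-d, & b&=Q+3d+1,\\
p_i&=Q+d+1-i, & L_i&=2Q+i &&(1\le i\le n),\\
q_i&=Q+(4d+2)i, & h_i&=2Q+d+1-(4d+2)i &&(1\le i\le n/2).
\end{align*}
Since $(4d+2)n/2\le Q$ and $3d+1\le Q$, all sizes lie between $s>0$ and $S$. The list $D$ has four parts, in this order:
\begin{enumerate}
\item the items $p_1,\dots,p_n$;
\item $n/2$ triples of items with sizes $s,s,b$ (all these items are distinct);
\item the pairs $h_i,q_i$ for $i=1,\dots,n/2$;
\item the items $L_1,\dots,L_n$.
\end{enumerate}

\paragraph{The $\FFk$ packing.}
Call a bin \emph{closed} if its size is at least $3Q+d+1$. Its free space is then less than $s$, so it never receives another item. Note that
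\[
2s+b=h_i+q_i=L_i+p_i=3Q+d+1\le S .
\]
Any three items of part 1 have total size between $3Q+3n+3$ and $3Q+3d\le S$, so they also form a closed bin.

In pass 1, parts 1, 2 and 3 therefore create $n/3$, $n/2$ and $n/2$ closed bins, one after another. Each $L_i$ then opens its own bin.

At the start of any later pass, the only bins that are not closed are those holding $L_1,\dots,L_n$ from the previous pass, in this order. Each $p_i$ joins $L_i$ and closes its bin. Parts 2, 3 and 4 are then packed as in pass 1, which opens $2n$ bins and restores the same situation. Hence $\FFk(D_k)=2nk+n/3=12mk+2m$.

\paragraph{The optimal packing.}
The bins $\{L_i,p_{i+1},s\}$ for $1\le i<n$, and $\{h_{i+1},q_i,b\}$ for $1\le i<n/2$, have size exactly $S$. The six remaining items fit into the bins $\{L_n,s\}$, $\{h_1,b\}$ and $\{p_1,q_{n/2}\}$. This packs $D$ into $3n/2+1=9m+1$ bins, and repeating the packing $k$ times gives $\OPT(D_k)\le(9m+1)k$. No two copies of items from part 4 fit together, so $\OPT(D_k)\ge6mk$.

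Letting $m\to\infty$ gives the bound on $R_k$. \qed
\end{proof}

\begin{corollary}
For $k\in\{2,3,4,5\}$, both the asymptotic and the absolute approximation ratio of $\FFk$ exceed $11/8$.
\end{corollary}
Indeed, $\frac43+\frac2{45}=\frac{62}{45}>\frac{11}8$. For a concrete example, take $k=2$ and $m=3$. The list has $81$ items, and $\FFk$ uses $78$ bins where $56$ suffice. The ratio is at least $39/28>1.39$.

\section{Conclusion and Future Directions}\label{sec:conclusion}
Repeating the list lowers the asymptotic ratio of First-Fit from $17/10$ towards $4/3$, and the distance from $4/3$ after $k$ passes is of order $1/k$. The following questions remain open.
\begin{enumerate}
\item What is the exact value of $R_k$? We know that $k(R_k-\frac43)\in[\frac29,1]$ and that $R_2\in[\frac{13}9,\frac{11}7]$.
\item Can the additive term $2k$ be removed from Theorem~\ref{thm:upper}? This would guarantee a $\frac34-O(1/k)$ share of the optimal connection time even when the shortage of electricity is mild.
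\end{enumerate}

\appendix
\section{$\FFk$ for Small Values of $k$}\label{app}
We prove Theorem~\ref{thm:small}. Throughout, the horizon is $\ell=1$, and all passes use the same reward function.

\subsection{The case $k\ge3$}
Put $r_j:=\rho$ for all $j$. The core of every late pair bin now weighs at least $1$. Repeat the proof of Lemma~\ref{lem:bins} with target $1$ for every bin. Its arguments for the other late bins, and for early bins of target at most $1$, are unchanged. They give
\begin{equation}\label{eq:simple}
\FFk(D_k)\le W(D)+2k .
\end{equation}

Let $C$ be a configuration.
\begin{itemize}
\item If $C$ has a large item, then $W(C)\le\frac{4k}3+\frac23$. Indeed, the only properties of the rewards used in Cases 2 and 3 of Lemma~\ref{lem:config} are $r_u=\rho$ and $0\le r_j\le\frac13$.
\item If $C$ has three medium items, each pass contributes at most $\frac43+\frac16$ by Lemma~\ref{lem:rewards}(c). So $W(C)\le\frac{3k}2$.
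\item Otherwise, passes $u$ and $u+1$ contribute at most $\frac43+\frac29$ each, and earlier passes at most $\frac43$ each. In later passes only the medium items have weight, and there are at most two of them. So $W(C)\le\frac{4k}3+\frac49$.
\end{itemize}
The sum of $W(C)$ over the bins $C$ of an optimal packing is $kW(D)$. Hence $W(D)\le\max\{\frac32,\frac43+\frac2{3k}\}\OPT(D_k)$. Together with \eqref{eq:simple}, this proves the claim. \qed

\subsection{The case $k=2$}
We need the weight function from the proof of the $17/10$ bound in \cite[Section 2]{JDUGG}. It is a function $f:(0,1]\to[0,1]$ with two properties:
\begin{itemize}
\item $\sum_{x\in C}f(x)\le\frac{17}{10}$ whenever the items of $C$ have total size at most $1$;
\item First-Fit packs any list $D$ into at most $\sum_{x\in D}f(x)+2$ bins.
\end{itemize}
Fix an optimal packing of $D_2$, and put $P:=\OPT(D_2)/2$. Summing $f$ over its bins gives
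\begin{equation}\label{eq:first}
|A_1|\le\tfrac{17}{10}P+2 .
\end{equation}

In both passes, use the reward $r_j(x):=\min\{\frac43x-\frac5{18},\frac13\}$. Two medium items of total size greater than $\frac23$ have total reward at least $\frac13$, so \eqref{eq:simple} still holds. The weight of a copy of $x$ now exceeds $\frac43x$ by at most $\frac13$ if the copy is lonely, by at most $\frac1{18}$ if it is a medium core copy, and not at all otherwise.

Call a configuration \emph{special} if it has a large item $L$ such that $L^1$ is lonely. A configuration $C$ that is not special has
\[
W(C)\le\tfrac83+\max\left\{\tfrac13+\tfrac2{18},\ \tfrac6{18}\right\}=\tfrac{28}9 .
\]
If a special configuration has a medium item $a$, then $a^2$ is not in a core, by Lemma~\ref{lem:lonely}. So a special configuration $C$ has $W(C)\le\frac83+\frac23+\frac1{18}=\frac{28}9+\frac5{18}$. Let $\alpha$ be the fraction of the optimal bins that are special. Then \eqref{eq:simple} yields
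\begin{equation}\label{eq:one}
\FFk(D_2)\le\left(\tfrac{28}9+\tfrac5{18}\alpha\right)P+4 .
\end{equation}
If $\alpha=0$, we are done, since $\frac{14}9<\frac{11}7$.

If $\alpha>0$, some bin of $A_1$ is late. Then all bins of $A_2$ are late, so they contain no small item. Give each large copy in $A_2$ the value $1$, each medium copy in $A_2$ the value $\frac12$, and all other copies the value $0$. Every bin of $A_2$ has value at least $1$, except for at most one bin of type 1. The second copies of the items of a configuration have total value at most $\frac32$. For a special configuration this total is at most $1$, because the second copy of its medium item, if any, lies in $A_1$. Hence $|A_2|\le(\frac32-\frac\alpha2)P+1$. With \eqref{eq:first}, we get
\begin{equation}\label{eq:two}
\FFk(D_2)\le\left(\tfrac{16}5-\tfrac\alpha2\right)P+3 .
\end{equation}
Adding $\frac9{14}$ of \eqref{eq:one} to $\frac5{14}$ of \eqref{eq:two} cancels $\alpha$, and gives
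\[
\FFk(D_2)\le\tfrac{22}7P+4=\tfrac{11}7\OPT(D_2)+4 .
\]
This completes the proof of Theorem~\ref{thm:small}. \qed

\end{document}
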